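\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\Reg}{\mathfrak R_T}
\newcommand{\MM}{\mathfrak M}
\newcommand{\tO}{\tilde O}
\newcommand{\itr}{\texttt{iTR}}
\newcommand{\ipsrl}{\texttt{inf-iPSRL}}
\newcommand{\plan}{\texttt{Plan}}

\title{What a Demonstration Is Worth: Minimax Regret of Online Learning with One Expert Trajectory in Average-Reward MDPs}
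\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much one expert trajectory reduces the regret of online reinforcement learning without resets. The MDP has $S$ states, $A$ actions and diameter $D$. The trajectory has length $N$. The expert loses $\epsilon$ per step and reaches some fixed state within $\tau\in[D,\infty]$ expected steps. Under mild size conditions, the minimax regret over $T$ steps is
\[
\min\Big\{\sqrt{DSAT},\ \ \epsilon T+\min\Big\{\frac{DST}{N},\ \sqrt{DSAT\cdot\frac{\tau S}{N}}\Big\}\Big\},
\]
up to logarithmic factors and an additive $\tO(DS^2A)$. A polynomial-time algorithm attains this rate for every stationary expert, with no prior, action gap or coverage condition. The lower bound holds already for softmax experts of known competence. When competence is unknown, no algorithm attains the rate at all competence levels, and we show that one parameter of our algorithm traces out the optimal trade-off. Finally, exact informed posterior sampling does not attain the rate. Its Bayesian regret can be $\Omega(\sqrt T)$ where polylogarithmic regret is achievable.
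\end{abstract}

\section{Introduction}

Learning to control an unknown system from scratch is expensive. For MDPs with $S$ states, $A$ actions and diameter $D$, every algorithm has worst-case regret $\Omega(\sqrt{DSAT})$ over $T$ steps \cite{jaksch}. Often, however, someone has operated the system before and left a log. The log may be short and the operator imperfect. In a continuing task there is a further difficulty: a learner that strays from the logged states has no reset to bring it back.

Tang, Ye, Hao, Jain and Wen \cite{tang} ask how far such a log lowers regret, what the right measure of its quality is, and how best to use it. For a softmax expert they analyze an informed posterior sampling algorithm, \ipsrl. Its Bayesian regret is $\tO(\bar v+\bar vSA\sqrt{p_0T})$, where $\bar v$ bounds the bias span and $p_0$ is the probability that the first sampled policy differs from the optimal one. Their bound on $p_0$ requires a uniform action gap and an expert precise enough to resolve it. The decay rate obtained in its proof is exponentially small in $S$. They give no lower bound and leave frequentist guarantees open.

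In this paper we answer the three questions in the minimax sense. Besides its length $N$, two properties of the demonstration matter: the expert's loss per step $\epsilon$, and the time $\tau$ that the expert needs to return to some fixed state. The rate is
\begin{equation}\label{eq:rate}
\MM(\epsilon,\tau):=\min\Big\{\sqrt{DSAT},\ \ \epsilon T+\min\Big\{\frac{DST}{N},\ \sqrt{DSAT\cdot\frac{\tau S}{N}}\Big\}\Big\}.
\end{equation}
Thus a good expert starts to help at $N\approx\tau S$, regardless of $A$ and $T$, and from then on divides the regret by $\sqrt{N/(\tau S)}$. If $\tau=\infty$, one can do no better than the better of imitating the expert and ignoring it. If $\epsilon\ge\sqrt{DSA/T}$, a demonstration of polynomial length saves at most logarithmic factors in the worst case.

\textbf{Related Work.}
Without demonstrations, the rate $\sqrt{DSAT}$ is attained in \cite{zhangji,boone,zamir}. Posterior sampling is minimax optimal to leading order in finite-horizon MDPs \cite{goo}. Bayesian bounds with demonstrations were proved for bandits and finite-horizon MDPs in \cite{hao1,hao2}, which precede \cite{tang}. Hybrid RL \cite{xie,song} instead assumes that the offline data cover a good policy, and we make no such assumption.

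Two episodic results are closest to our upper bound. Rajaraman et al.\ \cite{rajaraman} obtained an imitation error proportional to $S/N$ for stochastic experts. Tiapkin et al.\ \cite{tiapkin} showed that the number of demonstrations divides the sample complexity of best policy identification, up to polynomial factors in $S$, $A$ and the horizon. Both use independent episodes and resets. To our knowledge, matching regret bounds in terms of the length and quality of a demonstration were not known for average-reward MDPs.

We borrow several ideas. The parameter $\tau$ is the policy hitting radius of \cite{zurek}. Representing a randomized policy by stacks of pre-drawn choices is classical \cite{wilson}, and a similar coupling appears in \cite{rajaraman}. Our planner uses an exponential utility and a $1/n$ bonus, in the spirit of \cite{odonoghue,leeoh}, and its variance analysis follows \cite{azar,tarbouriech}. Our trade-off for unknown competence is an MDP counterpart of the bandit frontier in \cite{lattimore}. That Thompson sampling can overpay to find an exact optimum was observed for bandits in \cite{russo}.

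\paragraph{Main contributions.}
(i) We give an algorithm that attains \eqref{eq:rate} from one trajectory of an arbitrary stationary expert (Theorem~\ref{thm:upper}). Its main tool is a replay lemma that needs no mixing (Lemma~\ref{lem:replay}).
(ii) We prove a matching lower bound within the softmax model of \cite{tang} (Theorem~\ref{thm:lower}).
(iii) We determine the price of not knowing the expert's competence (Theorem~\ref{thm:frontier} and Corollary~\ref{cor:complete}).
(iv) We show that \ipsrl{} is suboptimal under every episode schedule (Theorem~\ref{thm:ps}).

\section{Preliminaries}

\paragraph{Notations.}
For a distribution $P$ and a function $f$, we write $Pf$ for the mean and $\Var_P(f)$ for the variance. The letters $c,C$ and the symbol $O$ involve only absolute constants. The symbol $\tO$ also hides powers of $\log(2SADNT)$.

\paragraph{Problem formulation.}
An MDP has a state set $\cS$ of size at most $S$, $A\ge2$ actions, a known reward $r(s,a)\in[0,1]$, and unknown transition laws $P_{s,a}$.

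\begin{assumption}\label{ass:diam}
For all states $s,z$, some policy reaches $z$ from $s$ in at most $D$ expected steps. The bound $D\ge1$ is known.
\end{assumption}

The uniform communication condition of \cite{tang}, with constant $\delta$, implies this with $D=S/\delta$. Let $\rho$ be the optimal average reward and $v$ the optimal relative value function. With $q(s,a)=r(s,a)+P_{s,a}v$, they satisfy $\rho+v(s)=\max_aq(s,a)$. The span of $v$ is at most $D$, and we normalize $v\in[0,D]^{\cS}$. The \emph{gap} of an action is
\[
\Delta(s,a):=\rho+v(s)-q(s,a)\in[0,D+1].
\]
Along a trajectory we abbreviate $r_t,\Delta_t,P_t,\Var_t$ for the quantities at $(s_t,a_t)$. Then
\begin{equation}\label{eq:gap}
\rho-r_t-\Delta_t=P_tv-v(s_t).
\end{equation}
So between two bounded stopping times, the expected sums of $\rho-r_t$ and of $\Delta_t$ differ by at most $D$.

The expert is a stationary randomized Markov policy. From an arbitrary initial state it produces the demonstration $(\bar s_0,\bar a_0,\dots,\bar s_N)$, where $N\ge1$. Its \emph{shortfall} and \emph{hitting radius} are, respectively,
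\[
\frac1N\E\sum_{t<N}\Delta(\bar s_t,\bar a_t)
\qquad\text{and}\qquad \min_zH(z),
\]
where $H(z)$ is the expert's largest expected time to reach $z$ from any state. The shortfall is within $D/N$ of the expert's own regret per step.

A learning algorithm $\phi$ sees the demonstration and then acts for $T\ge3$ steps from an arbitrary initial state. Its regret is $\E\sum_{t<T}(\rho-r_t)$, where the expectation includes the demonstration. We write $\Reg(\phi;\cC)$ for the supremum of the regret over a class $\cC$ of MDPs, experts and initial states.

For $\tau\in[D,\infty]$, the class $\cC(\epsilon,\tau)$ contains all instances that satisfy Assumption~\ref{ass:diam}, have shortfall at most $\epsilon$, and have hitting radius at most $\tau$. The class $\cB(\beta,\tau)$ replaces the condition on the shortfall by the expert model of \cite{tang},
\[
\pi^\beta(a|s)\propto\exp(\beta q(s,a)),
\]
with deliberateness $\beta>0$. The entropy of $\pi^\beta(\cdot|s)$ is at least $\beta$ times its mean gap. Therefore
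\begin{equation}\label{eq:incl}
\cB(\beta,\tau)\subseteq\cC(\log A/\beta,\tau).
\end{equation}

\section{The informed travel-and-replay algorithm for average-reward MDPs}

The \emph{informed travel-and-replay} algorithm (\itr) repeatedly travels to a point of the demonstration and replays the expert's actions from there. It has one free parameter $\kappa\in[1/T,1/3]$, the accuracy to which it learns for itself. Set
\[
\Xi=2SADNT,\quad L=\lceil100\log\Xi\rceil,\quad \eta=\frac{\kappa}{100D},\quad
\Lambda=L^2DSA\Big(S+\frac1\kappa\Big),\quad
m=\min\Big\{T,\Big\lfloor\frac{N}{27SL^2}\Big\rfloor\Big\}.
\]

\paragraph{Replay.}
Suppose $m\ge1$ and put $B=\lfloor N/(3m)\rfloor-1$. Then $B\ge8SL^2$ and $mB\ge N/6$. For $0\le i\le B$, \emph{block $i$} of the demonstration consists of the times $3mi\le t<3m(i+1)$. The \emph{anchor} $\hat z$ is a state whose longest absence from block $0$ is shortest. For $1\le i\le B$, let $t_i$ be the first time $t\ge3mi$ with $\bar s_t=\hat z$, or $3mi+m$ if that is earlier.

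\emph{Replay $i$} starts at $\bar s_{t_i}$. On its $j$th visit to a state $s$, it takes the action that the expert took on its $j$th visit to $s$ at or after time $t_i$. It stops if the demonstration contains no such visit. Otherwise it stops after $m$ steps and is called \emph{complete}.

\paragraph{Planner.}
The planner uses only transitions observed while it was in control. For each pair $(s,a)$, let $n(s,a)$ be the number of these, rounded down to a power of two. Let $\hat P_{s,a}$ be the empirical law of the first $n(s,a)$ of them. For an untried pair, take $n=1$ and any $\hat P$. Define the monotone backup
\[
UW(s,a):=\frac1\eta\log\hat P_{s,a}e^{\eta W}+\frac{12L}{\eta\,n(s,a)}.
\]
The routine $\plan(\theta,z)$ takes a price $\theta$ per step and an optional goal state $z$. It sets $W(z)=0$ and $W=D$ elsewhere. As long as some $s\ne z$ has
\[
W(s)-\kappa\ \ge\ \max_a\{r(s,a)-\theta+UW(s,a)\},
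\]
it lowers $W(s)$ by $\kappa$. If an entry falls below $-2D$, the routine \emph{fails}, and returns $W\equiv D$ with an arbitrary policy. Otherwise it returns $W$ and a policy attaining the maximum.

To \emph{travel} to $z$ at price $\theta$ means to follow $\plan(\theta,z)$ until $z$ is reached. To \emph{cruise} means to follow the plan with no goal and with the largest $\theta\in\{0,\kappa,2\kappa,\dots\}\cap[0,1]$ that does not fail. The price $0$ never fails. In both modes the plan is recomputed whenever a count reaches a power of two. Each call makes $O(SD/\kappa)$ decrements, so the total running time is polynomial.

\begin{algorithm}[ht]
\caption{$\itr(\kappa)$, stopped after $T$ steps}
\begin{algorithmic}
\STATE \textbf{Phase 1.} Cruise for $T_1=\min\{T,\lceil\Lambda/\kappa\rceil\}$ steps.
\STATE $\hat r\leftarrow$ mean reward of Phase 1; \quad $\hat\theta\leftarrow3\kappa+{}$smallest price used in Phase 1
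\STATE \textbf{Phase 2} (skipped if $m=0$). Interrupt as soon as the sum of $\hat r-r_t$ over this phase exceeds $7\kappa T$.
\FOR{rounds $k=1,2,\dots$}
\STATE Draw $i$ uniformly from $\{1,\dots,B\}$
\STATE Travel from the current state $y_k$ to $z_k=\bar s_{t_i}$ at price $\hat\theta$
\STATE Run replay $i$
\ENDFOR
\STATE \textbf{Phase 3.} Cruise.
\end{algorithmic}
\end{algorithm}

The price $\hat\theta$ lies only slightly above $\rho$. The planner therefore prefers a slow route that collects reward to a fast route that does not. This produces the last term of \eqref{eq:rate}.

\subsection{Regret bound}

\begin{theorem}\label{thm:upper}
For every $\kappa\in[1/T,1/3]$, simultaneously for all $\epsilon\ge0$ and $\tau\in[D,\infty]$,
\[
\Reg(\itr(\kappa);\cC(\epsilon,\tau))
=\tO\Big(DS^2A+\frac{DSA}{\kappa}+T\min\Big\{\kappa,\ \epsilon+\frac SN\min\{D,\kappa\tau\}\Big\}\Big).
\]
\end{theorem}

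\begin{corollary}\label{cor:upper}
For each $\epsilon$ and $\tau$, some $\kappa$ gives $\Reg(\itr(\kappa);\cC(\epsilon,\tau))=\tO(\MM(\epsilon,\tau)+DS^2A)$.
\end{corollary}

\begin{proof}
The three terms of \eqref{eq:rate} come from $\kappa=\sqrt{DSA/T}$, $\kappa=1/3$ and $\kappa=\sqrt{DAN/(T\tau)}$, each capped at $1/3$. The last choice is needed only if $\tau S\le N$, and then it is at least $1/T$.
\end{proof}

\begin{remark}
The theorem covers $\epsilon$-greedy experts and the general competence model of \cite{tang}. If the expert applies a softmax with state-dependent deliberateness $\beta(s)\ge\beta$ to perceived values $\tilde q$, its shortfall is at most $\log A/\beta+2\|\tilde q-q\|_\infty$. The choice $\kappa=1/3$ requires no knowledge of the expert and gives regret $\tO(DS^2A+\epsilon T+DST/N)$.
\end{remark}

\subsection{Bounding the cost of travel and of replay}

The proof rests on three lemmas. An event is \emph{negligible} if its probability is at most $\Xi^{-50}$. Every quantity that we bound in expectation is at most $\Xi^{20}$ in absolute value, so negligible events contribute at most $\Xi^{-30}$ each. Let $K$ be the number of rounds started. Every replay has at least one step available, so $K\le T$.

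For $\theta\in(\rho,2]$, let $F_{z,\theta}(s)$ be the least expected sum of $\Delta_t+\theta-\rho$ needed to reach $z$ from $s$. The fastest route and \eqref{eq:gap} give $0\le F_{z,\theta}\le3D$. Put $F_{z,\theta}=0$ for $\theta\le\rho$.

\begin{lemma}[Planning]\label{lem:plan}
\textup{(a)} The expected sum of gaps in Phase 1 is $O(\Lambda)$. If $T_1<T$, then $\E(\hat\theta-\rho)_+=O(\kappa)$.

\textup{(b)} The expected sum of gaps over all travel steps is at most
\[
2\,\E\sum_{k\le K}F_{z_k,\hat\theta}(y_k)+\kappa D\,\E K+O(\Lambda).
\]

\textup{(c)} The expected sum of gaps in Phase 3 is at most $3\kappa T\,\Pr(\text{Phase 3 is reached})+O(\Lambda)$.
\end{lemma}

The next lemma says that replays last long and cost what the expert's own play costs. It holds for an expert that never mixes, although a single demonstration is reused in all rounds. Let $X^i$ be the $m$-step segment of the demonstration that starts at $t_i$, including its final state.

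\begin{lemma}[Replay]\label{lem:replay}
Let $m\ge1$. On an enlarged probability space, the replay of round $k$ is an initial piece of an $m$-step path $Y_k$ from $z_k$, and the following hold.

\textup{(a)} There is a $\sigma$-field $\cG$, containing the demonstration and Phase 1, such that $\E[K\mid\cG]\le4T/m$ outside a negligible event.

\textup{(b)} For every function $g$ of a path and the anchor, with values in $[0,\Xi^{2}]$,
\[
\E\sum_{k\le K}g(Y_k,\hat z)\le\frac{24T}{N}\sum_{i=1}^B\E\,g(X^i,\hat z)+1.
\]
\end{lemma}

\begin{lemma}[Anchor]\label{lem:anchor}
Suppose that the hitting radius is at most $\tau$ and $m\ge12\tau L^2$. Outside a negligible event determined by block $0$, we have $H(\hat z)\le6\tau L$, and from any state the expert reaches $\hat z$ within $m$ steps with probability at least $1-2^{-L}$.
\end{lemma}

\section{Lower bounds}

Throughout this section we impose the following size conditions, with $C_0$ a sufficiently large absolute constant. They allow $N$ to be exponential in $\min\{S,D\}$.

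\begin{assumption}\label{ass:size}
$A\ge10$, \ $\min\{S,D\}\ge C_0\log(2SN)$, \ and $T\ge DSA$.
\end{assumption}

Fix $\tau\in[D,\infty]$ and write $R_\phi(\beta):=\Reg(\phi;\cB(\beta,\tau))\in[0,T]$.

\subsection{Known competence}

\begin{theorem}\label{thm:lower}
For every $\beta>0$ and every algorithm $\phi$, which may depend on $\beta$ and $\tau$,
\[
R_\phi(\beta)\ge\frac{c\,\MM(1/\beta,\tau)}{\log(2N)}-CDS.
\]
\end{theorem}

Combine this with \eqref{eq:incl} and Corollary~\ref{cor:upper}. Up to logarithmic factors and an additive $\tO(DS^2A)$, the minimax regret is $\MM(\epsilon,\tau)$ on $\cC(\epsilon,\tau)$ for every $\epsilon>0$, and $\MM(1/\beta,\tau)$ on $\cB(\beta,\tau)$. In the worst case, knowing the expert's exact decision rule is thus worth no more than knowing its shortfall.

\subsection{Unknown competence}

\begin{theorem}\label{thm:frontier}
For every algorithm $\phi$ and all $\beta'\ge2\beta>0$,
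\[
R_\phi(\beta)\ge c\min\Big\{T,\ \frac{T}{\beta\log(2N)},\ \sqrt{DSAT}+\frac{DSAT}{R_\phi(\beta')+D}\Big\}-D.
\]
\end{theorem}

For example, let $N=T$ and let $S,A,D$ be polylogarithmic in $T$. Regret $T^{1/4}$ with an excellent expert then forces regret about $T^{3/4}$ with a mediocre one, although $T^{1/2}$ is always available. Theorem~\ref{thm:upper} matches this trade-off at all competence levels at once.

\begin{corollary}\label{cor:complete}
For every algorithm $\phi$ there is a $\kappa$ such that, for all $\beta\in(0,T]$,
\[
\Reg\big(\itr(\kappa);\cC(\log A/\beta,\tau)\big)=\tO\Big(\sup_{\beta'\ge\beta}R_\phi(\beta')+DS^2A\Big).
\]
\end{corollary}

\begin{proof}
Put $\lambda=R_\phi(2T)+3DSA$ and $\kappa=DSA/\lambda\in[1/T,1/3]$. Theorem~\ref{thm:lower} gives $\MM(0,\tau)=\tO(\lambda)$. Whichever of its three terms attains $\MM(0,\tau)$, it follows that $T\min\{\kappa,DS/N,\kappa\tau S/N\}=\tO(\lambda)$. Theorem~\ref{thm:frontier} with $\beta'=2T$ gives $T\min\{\kappa,1/\beta\}=\tO(R_\phi(\beta)+D)$. Insert both bounds into Theorem~\ref{thm:upper}.
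\end{proof}

\subsection{Informed posterior sampling does not attain the minimax rate}

In each episode, \ipsrl{} draws an MDP from the exact posterior given all offline and online data. It then acts greedily for that MDP's $q$-function.

\begin{theorem}\label{thm:ps}
For every $\beta>0$ there is a prior on $\cB(\beta,D)$ under which \ipsrl, given the prior and $\beta$, has Bayesian regret at least $c\sqrt{DSAT}-D$ for every episode schedule.
\end{theorem}

Take $\beta=N=T$, $A=10$ and $S,D=\Theta(\log T)$. Then \ipsrl{} has regret $\Omega(\sqrt T)$, while $\itr(1/3)$ has polylogarithmic regret on the entire class. In the hard instance, an undemonstrated region is known to be better by a tiny margin. Posterior sampling insists on entering it and pays the full cost of learning it.

\section{Conclusions}

We have determined the worst-case value of one demonstration for online learning in average-reward MDPs, for known and for unknown competence. The relevant measures of quality are the expert's shortfall and hitting radius. Identifying the optimal policy is unnecessary, and insisting on it can forfeit the whole benefit of the data.

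\paragraph{Limitations and future work.}
Our bounds are tight, up to logarithms, only when the rate exceeds $DS^2A$. We have not determined the best additive term. The algorithm needs a bound on the diameter, and all results are tabular. The lower bounds use experts that miss part of the state space. They do not exclude further gains from the softmax model when the demonstration has good coverage.

\begin{thebibliography}{99}\small
\bibitem{azar} M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.
\bibitem{boone} V. Boone, Z. Zhang. Achieving tractable minimax optimal regret in average reward MDPs. NeurIPS, 2024.
\bibitem{goo} T. Goo, K. Hong. Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246.
\bibitem{hao1} B. Hao, R. Jain, T. Lattimore, B. Van Roy, Z. Wen. Leveraging demonstrations to improve online learning: Quality matters. ICML, 2023.
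\bibitem{hao2} B. Hao, R. Jain, D. Tang, Z. Wen. Bridging imitation and online reinforcement learning: An optimistic tale. TMLR, 2023.
\bibitem{jaksch} T. Jaksch, R. Ortner, P. Auer. Near-optimal regret bounds for reinforcement learning. JMLR, 2010.
\bibitem{lattimore} T. Lattimore. The Pareto regret frontier for bandits. NeurIPS, 2015.
\bibitem{leeoh} H. Lee, M. Oh. Minimax optimal reinforcement learning with quasi-optimism. ICLR, 2025.
\bibitem{odonoghue} B. O'Donoghue. Variational Bayesian reinforcement learning with regret bounds. NeurIPS, 2021.
\bibitem{rajaraman} N. Rajaraman, L. F. Yang, J. Jiao, K. Ramchandran. Toward the fundamental limits of imitation learning. NeurIPS, 2020.
\bibitem{russo} D. Russo, B. Van Roy. Satisficing in time-sensitive bandit learning. Mathematics of Operations Research, 2022.
\bibitem{song} Y. Song, Y. Zhou, A. Sekhari, J. A. Bagnell, A. Krishnamurthy, W. Sun. Hybrid RL: Using both offline and online data can make RL efficient. arXiv:2210.06718.
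\bibitem{tang} D. Tang, D. Ye, B. Hao, R. Jain, Z. Wen. Informed posterior sampling: More efficient online learning with few offline demonstrations in average-reward MDPs. arXiv:2310.11531.
\bibitem{tarbouriech} J. Tarbouriech, R. Zhou, S. S. Du, M. Pirotta, M. Valko, A. Lazaric. Stochastic shortest path: Minimax, parameter-free and towards horizon-free regret. NeurIPS, 2021.
\bibitem{tiapkin} D. Tiapkin et al. Demonstration-regularized RL. ICLR, 2024.
\bibitem{wilson} D. B. Wilson. Generating random spanning trees more quickly than the cover time. STOC, 1996.
\bibitem{xie} T. Xie, N. Jiang, H. Wang, C. Xiong, Y. Bai. Policy finetuning: Bridging sample-efficient offline and online reinforcement learning. NeurIPS, 2021.
\bibitem{zamir} G. Zamir, M. Zurek, Y. Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926.
\bibitem{zhangji} Z. Zhang, X. Ji. Regret minimization for reinforcement learning by evaluating the optimal bias function. NeurIPS, 2019.
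\bibitem{zurek} M. Zurek, G. Zamir, Y. Chen. Optimal single-policy sample complexity and transient coverage for average-reward offline RL. NeurIPS, 2025.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:upper}}

We use two standard facts, here and in Appendix~\ref{app:plan}. First, let $\xi_t\in[-1,1]$ be martingale differences and $\lambda\in(0,1]$. By $e^x\le1+x+x^2$ on $[-1,1]$ and the maximal inequality for supermartingales, with probability at least $1-e^{-L}$,
\begin{equation}\label{eq:freedman}
\sum_{t<n}\xi_t\le\lambda\sum_{t<n}\E[\xi_t^2\mid\text{past}]+\frac L\lambda\qquad\text{for all }n.
\end{equation}
Second, if $f$ takes values in $[0,b]$, then for any state $s$ and distribution $P$,
\begin{equation}\label{eq:var}
\Var_P(f)\le Pf^2-f(s)^2+2b\,(f(s)-Pf)_+.
\end{equation}

If $T_1=T$, the theorem follows from Lemma~\ref{lem:plan}(a). If $m=0$, parts (a) and (c) bound the regret by $O(\Lambda+\kappa T)$. This suffices because then $S/N>1/(27L^2)$. So assume $T_1<T$ and $m\ge1$.

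\paragraph{Step 1: rewards track gaps.}
Let $f=1-v/D$. By \eqref{eq:gap}, $f(s_t)-P_tf\le1/D$. Sum \eqref{eq:var} over $t<n$, and apply \eqref{eq:freedman} with $\lambda=1/8$ to $P_tf^2-f(s_{t+1})^2$. Since $\Var_t(f^2)\le4\Var_t(f)$, we get
\[
\sum_{t<n}\Var_t(f)\le1+\frac12\sum_{t<n}\Var_t(f)+8L+\frac{2n}D.
\]
Hence the left side is at most $4n/D+18L$. Now apply \eqref{eq:freedman} with $\lambda=\kappa/4$ to $\pm(f(s_{t+1})-P_tf)$. Outside a negligible event, for all $n\ge T_1$,
\begin{equation}\label{eq:track}
\Big|\sum_{t<n}(\rho-r_t-\Delta_t)\Big|\le D+\kappa n+\frac{5DL}\kappa\le2\kappa n.
\end{equation}
In particular $\hat r\le\rho+2\kappa$. Lemma~\ref{lem:plan}(a) gives $\E(\rho-\hat r)\le C\kappa$, and therefore $\E(\rho-\hat r)_+=O(\kappa)$.

\paragraph{Step 2: the interruption rule.}
The sum of $\rho-r_t$ over Phase 2 is at most $7\kappa T+1+T(\rho-\hat r)_+$. With Lemma~\ref{lem:plan}(a) and (c), this shows
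\begin{equation}\label{eq:safe}
\text{regret}=O(\Lambda+\kappa T).
\end{equation}
Let $G$ be the sum of gaps in Phase 2. Under \eqref{eq:track}, the monitored sum never exceeds $G+6\kappa T$, so an interruption implies $G>\kappa T$. Markov's inequality and Lemma~\ref{lem:plan}(c) then give
\begin{equation}\label{eq:reduce}
\text{regret}\le4\,\E G+O(\Lambda).
\end{equation}

\paragraph{Step 3: arbitrary hitting radius.}
Apply Lemma~\ref{lem:replay}(b) with $g$ the sum of gaps along the path. The replays contribute at most $24\epsilon T+1$ to $\E G$. By Lemmas~\ref{lem:plan}(b) and~\ref{lem:replay}(a),
\begin{equation}\label{eq:G}
\E G\le2\,\E\sum_{k\le K}F_{z_k,\hat\theta}(y_k)+O\Big(\Lambda+\epsilon T+\frac{\kappa DT}m\Big).
\end{equation}
Since $F\le3D$, this is $O(\Lambda+\epsilon T+DT/m)$. If $m=T$, the theorem follows. Otherwise $T/m=O(L^2ST/N)$, and the regret is $O(\Lambda+\epsilon T+L^2DST/N)$. It remains to replace $D$ by $\kappa\tau$ in the last term when $m<T$.

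\paragraph{Step 4: small hitting radius.}
If $m<12\tau L^2$, then $\tau S/N\ge cL^{-4}$ and \eqref{eq:safe} suffices. Otherwise Lemma~\ref{lem:anchor} applies.

Let $\gamma(s)$ be the expert's expected sum of gaps over $m$ steps from $s$. One way to reach $\hat z$ is to follow the expert for up to $m$ steps and then take the fastest route. So, outside a negligible event,
\[
F_{\hat z,\hat\theta}(s)\le\gamma(s)+6\tau L(\hat\theta-\rho)_++3D2^{-L}.
\]
The state $y_{k+1}$ lies on $Y_k$, and $\hat\theta$ is $\cG$-measurable. Hence Lemmas~\ref{lem:plan}(a) and~\ref{lem:replay}(a) give
\begin{equation}\label{eq:fees}
\E\sum_{k\le K}F_{z_k,\hat\theta}(y_k)\le
\E\sum_{k\le K}\Big(\max_{s\in Y_k}\gamma(s)+3D\,\mathbf 1\{z_k\ne\hat z\}\Big)+O\Big(D+\frac{\kappa\tau LT}{m}\Big).
\end{equation}

We bound the first term on the right by Lemma~\ref{lem:replay}(b). The event $\bar s_{t_i}\ne\hat z$ is negligible by Lemma~\ref{lem:anchor}. Let $G_i\le\Xi$ be the expert's sum of gaps in block $i$. For $3mi\le t\le3mi+2m$,
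\[
\gamma(\bar s_t)\le\E[G_i\mid\bar s_0,\bar a_0,\dots,\bar s_t].
\]
Doob's inequality gives $\Pr(\max_{s\in X^i}\gamma(s)\ge y)\le\E G_i/y$. Integrating over $y\in[1/\Xi,\Xi]$ yields
\[
\E\max_{s\in X^i}\gamma(s)\le1/\Xi+L\,\E G_i.
\]
Since $\sum_i\E G_i\le N\epsilon$, the first term on the right of \eqref{eq:fees} is $O(1+L\epsilon T)$. Combining \eqref{eq:reduce}--\eqref{eq:fees} with $D\le\tau$, the regret is $O(\Lambda+L\epsilon T+L^3\kappa\tau ST/N)$. \qed

\section{Proof of Lemma \ref{lem:plan}}\label{app:plan}

\paragraph{Comparison functions.}
For a goal $z$ and a price $\theta\in\kappa\mathbb Z\cap(\rho,2]$, put $V_{z,\theta}=v-v(z)-F_{z,\theta}$. This is the largest expected sum of $r_t-\theta$ collected on the way to $z$. It takes values in $[-2D,D]$ and vanishes at $z$. For $s\ne z$ it satisfies
\[
V_{z,\theta}(s)=\max_a\{r(s,a)-\theta+P_{s,a}V_{z,\theta}\}.
\]
Let $\mathcal V$ consist of $v$ and these functions. It is a deterministic set with at most $1+2ST$ elements.

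\paragraph{Concentration.}
Generate the planner's transitions from an i.i.d.\ sequence attached to each pair. We claim that outside a negligible event, for all pairs and all sample sizes $n\le T$,
\begin{gather}
UV\ge PV\quad(V\in\mathcal V),\label{eq:opt}\\
(\hat P-P)v\le\eta\Var_P(v)+\frac{L}{\eta n},\qquad
|\hat P(s')-P(s')|\le\sqrt{\frac{2P(s')L}n}+\frac Ln\quad(s'\in\cS).\label{eq:conc}
\end{gather}
The bounds \eqref{eq:conc} follow from \eqref{eq:freedman} and Bernstein's inequality. They hold trivially for untried pairs.

If $n<12L$, the bonus exceeds $3D$, so \eqref{eq:opt} holds. Otherwise let $\zeta=e^{\eta(V-PV)}-1$. Since $\eta|V-PV|\le1/100$, we have $P\zeta\ge\eta^2\Var_P(V)/3$ and $P\zeta^2\le2\eta^2\Var_P(V)\le6P\zeta$. Then \eqref{eq:freedman} with $\lambda=1/6$ gives $\hat P\zeta\ge-6L/n\ge-1/2$. Thus $\log(1+\hat P\zeta)\ge-12L/n$, which is \eqref{eq:opt}. A union bound proves the claim. All pathwise statements below are made on this event.

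\paragraph{Optimism.}
By monotonicity of $U$ and \eqref{eq:opt}, every decrement in $\plan(\theta,z)$ preserves $W\ge V_{z,\theta}$. With no goal and $\theta\le\rho$, every decrement likewise preserves $W\ge v$. Hence every cruising price exceeds $\rho-\kappa$. It follows that $\hat\theta\in(\rho+2\kappa,2]$ and that no travel plan fails.

\paragraph{One step.}
Let $W\in[-2D,D]^{\cS}$ and $e=W-v\in[-3D,D]^{\cS}$. The inequalities $\log x\le x-1$ and $e^x\le1+x+x^2$ give
\[
UW-PW\le(\hat P-P)v+(\hat P-P)e+\eta\hat P(W-PW)^2+\frac{12L}{\eta n}.
\]
The coordinate bound in \eqref{eq:conc} implies $\hat P(s')\le2P(s')+2L/n$. Using this and the Cauchy--Schwarz inequality,
\begin{align*}
(\hat P-P)e&\le\sqrt{\frac{2SL\Var_P(e)}n}+\frac{4DSL}n\le\frac{\Var_P(e)}{64D}+\frac{36DSL}n,\\
\hat P(W-PW)^2&\le4\Var_P(v)+4\Var_P(e)+\frac{18D^2SL}n.
\end{align*}
At a planner step $t$, let $W_t,e_t,\theta_t$ be the current function, error and price, and put $n_t=n(s_t,a_t)$. Define
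\[
b_t:=2\kappa+5\eta\Var_t(v)+\frac{\Var_t(e_t)}{32D}+\frac{37DSL+13L/\eta}{n_t}.
\]
Since $4\eta\le1/(64D)$, we have shown $UW_t(s_t,a_t)-P_tW_t\le b_t-2\kappa$. The stopping rule of $\plan$ gives $W_t(s_t)\le\kappa+r_t-\theta_t+UW_t(s_t,a_t)$. Combining these with \eqref{eq:gap},
\begin{equation}\label{eq:step}
0\le\Delta_t+\theta_t-\rho+\kappa\le P_te_t-e_t(s_t)+b_t.
\end{equation}

\paragraph{Summation.}
Fix a phase. All sums below are over its planner steps, whose number is $T'$. Whether $t$ is such a step is known before $s_{t+1}$ is drawn. Split these steps into $M$ \emph{runs}, one for each plan that is followed. For a run with error function $e$ that leads from $s$ to $s'$, call $(e(s')-e(s))_+$ its \emph{rise}. Let $\Psi$ be the total rise and $\mathsf b=\E\sum b_t$.

Telescoping within runs gives $\E\sum(P_te_t-e_t(s_t))\le\E\Psi$. Apply \eqref{eq:var} to $D-v$ and to $e_t+3D\in[0,4D]^{\cS}$. Using $P_tv-v(s_t)\le1$ and $e_t(s_t)-P_te_t\le b_t$, we obtain
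\[
\E\sum\Var_t(v)\le D^2\,\E M+2D\,\E T',\qquad
\E\sum\Var_t(e_t)\le8D\,\E\Psi+8D\,\mathsf b.
\]
Also $\sum1/n_t\le SAL$. Therefore
\[
\mathsf b\le2.1\,\kappa\,\E T'+\frac{\kappa D}{20}\E M+\frac{\E\Psi+\mathsf b}4+O(\Lambda).
\]
Solving for $\mathsf b$ and summing \eqref{eq:step} gives
\begin{equation}\label{eq:master}
\E\sum(\Delta_t+\theta_t-\rho+\kappa)\le3\kappa\,\E T'+2\,\E\Psi+\kappa D\,\E M+O(\Lambda).
\end{equation}

Counts reach powers of two at most $SAL$ times. In Phases 1 and 3 we thus have $M\le1+SAL$ and $\Psi\le4DM$. As $\theta_t-\rho+\kappa\ge0$, \eqref{eq:master} proves (c) and the first claim of (a). If $T_1<T$, it also gives $T_1\E(\hat\theta-\rho-2\kappa)_+=O(\Lambda)$, which proves the second claim of (a).

In Phase 2 we have $M\le K+SAL$ and $\theta_t-\rho+\kappa\ge3\kappa$, so the term $3\kappa\E T'$ cancels. All but $2SAL+1$ runs are entire trips from $y_k$ to $z_k$. For such a trip, $e(z_k)=-v(z_k)$, and optimism gives $e(y_k)\ge-v(z_k)-F_{z_k,\hat\theta}(y_k)$. So its rise is at most $F_{z_k,\hat\theta}(y_k)$. Every other rise is at most $4D$. This proves (b). \qed

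\section{Proof of Lemma \ref{lem:replay}}

For each state $s$, draw in advance an infinite i.i.d.\ stack of actions from the expert's law at $s$. The expert uses the $j$th entry on its $j$th visit. Let $\cF_t$ be generated by \emph{all the stacks} and by $\bar s_0,\dots,\bar s_t$. Given the stacks, the expert is a deterministic history-dependent policy, and transitions still have their true laws. Each $t_i$ is a stopping time, $\hat z$ is $\cF_{t_1}$-measurable, and $X^i$ is finished before $t_{i+1}$.

Extend replay $i$ to $m$ steps by reading on into the unused parts of the stacks. It starts with the expert's state and stack positions at time $t_i$, and it uses fresh transitions. Hence
\begin{equation}\label{eq:law}
\text{the law of extended replay $i$ given $\cF_N$ equals the law of $X^i$ given $\cF_{t_i}$.}
\end{equation}

Let $X^i(s)$ count the actions taken at $s$ in segment $i$, and put $Z_i(s)=\sum_{j\ge i}X^j(s)$. The demonstration supplies at least $Z_i(s)$ actions at $s$ to replay $i$. So if that replay is incomplete, its extension takes more than $Z_i(s)$ actions at some $s$.

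For $u\in\{0,1,2,4,8,\dots\}\cap[0,N]$, let $\chi_i=\mathbf 1\{X^i(s)>u\}$ and $p_i(s,u)=\E[\chi_i\mid\cF_{t_i}]$. Then $\E[e^{p_i(s,u)/2-\chi_i}\mid\cF_{t_i}]\le1$. By Markov's inequality and a union bound, outside a negligible event,
\begin{equation}\label{eq:interval}
\sum_{i\in I}p_i(s,u)\le2\,\#\{i\in I:X^i(s)>u\}+2L
\end{equation}
for all $s$, all $u$ and all intervals $I\subseteq\{1,\dots,B\}$.

Fix $s$ and partition the indices into
\[
I_0=\{i:Z_i(s)=0\},\qquad I_u=\{i:u\le Z_i(s)<2u\}\quad(u\ge1).
\]
These are intervals because $Z_i(s)$ is nonincreasing in $i$. At most one $i\in I_u$ has $X^i(s)>u$, since two would give $Z_i(s)>2u$ at the earlier one. For $i\in I_u$, \eqref{eq:law} shows that the extension takes more than $Z_i(s)$ actions at $s$ with conditional probability at most $p_i(s,u)$. Summing \eqref{eq:interval} over $s$ and $u$,
\[
\sum_{i=1}^B\Pr(\text{replay $i$ is incomplete}\mid\cF_N)\le S(\log_2N+2)(2+2L)\le4SL^2\le\frac B2.
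\]

Let $\cG$ be generated by $\cF_N$ and Phase 1. Generate the index and the extended replay $Y_k$ of every potential round from fresh randomness. These pairs are i.i.d.\ given $\cG$, and the event $\{K\ge k\}$ is conditionally independent of the $k$th pair. Outside the negligible event, each pair gives a complete replay with conditional probability at least $1/2$. No round starts after $\lceil T/m\rceil$ complete replays. Thus $\E[K\mid\cG]\le2\lceil T/m\rceil\le4T/m$, which is (a).

By Wald's identity and \eqref{eq:law},
\[
\E\Big[\sum_{k\le K}g(Y_k,\hat z)\,\Big|\,\cG\Big]=\E[K\mid\cG]\cdot\frac1B\sum_{i=1}^B\E[g(X^i,\hat z)\mid\cF_{t_i}].
\]
Use (a) and $mB\ge N/6$, and take expectations. This gives (b). \qed

\section{Proof of Lemma \ref{lem:anchor}}

Let $H(z^\dagger)\le\tau$ and put $w=L\lfloor2\tau\rfloor$. By repeated use of Markov's inequality, the expert reaches $z^\dagger$ within $w$ steps from any state with probability at least $1-2^{-L}$. So, except with probability $3m2^{-L}$, every $w+1$ consecutive times in block $0$ include a visit to $z^\dagger$. The same is then true of $\hat z$.

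Call $z$ \emph{far} if the expert, started at $z^\dagger$, reaches it within $w$ steps with probability less than $1/2$. Block $0$ contains $L$ disjoint stretches of $2w+1$ times. On the event above, the anchor is visited within $w$ steps of the first visit to $z^\dagger$ in each stretch. For a fixed far state this has probability at most $2^{-L}$. Hence $\hat z$ is not far, except with probability $(3m+S)2^{-L}$.

A state that is not far is reached after at most two attempts on average. Each attempt consists of going to $z^\dagger$ and then taking $w$ steps. Thus $H(\hat z)\le2(\tau+w)\le6\tau L$. The last claim follows from Markov's inequality, applied $L$ times. \qed

\section{Proofs of Theorems \ref{thm:frontier} and \ref{thm:ps}}

In this appendix and the next, put $d=\lfloor D/20\rfloor$ and $\ell=\lceil\log_2(100N)\rceil$. Let $k$ be the largest power of two with $k\le S/8$. Assumption~\ref{ass:size} ensures
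\[
k\ge160,\qquad \ell\le S/2,\qquad p:=\ell+\log_2k+1\le d,\qquad Ne^{-d/2}\le1/100.
\]
Both constructions contain a complete binary tree with $k$ leaves. At an internal node, action $1$ moves to the left child and all other actions move to the right child. In both, every stationary policy with optimal average reward reaches one fixed state from everywhere. The Bellman equation therefore determines $v$ up to a constant, and we choose the constant freely.

\paragraph{Construction.}
There is a chain $c_0,\dots,c_\ell$, where $c_\ell$ is the root of the tree. Expert and learner start at $c_0$. At $c_j$ with $j<\ell$, action $1$ advances and every other action \emph{resets} to $c_0$.

Each of the $kA$ leaf--action pairs is an \emph{arm}. Arm $j$ has a bias $x_j\in[-1/4,1/4]$. It leads to a winning state with probability $1/2+x_j$ and otherwise to a losing state. These two states have rewards $1$ and $0$. Each moves to $c_0$ with probability $1/d$ and otherwise stays. All other states have reward $1/2$.

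Every policy reaches $c_0$ within $2d$ expected steps, and the diameter is at most $10d$. With expert $\pi^\beta$, the instance therefore lies in $\cB(\beta,D)$.

\paragraph{The demonstration.}
Suppose $x^\star=\max_jx_j>0$. The Bellman equation gives $\rho=1/2+g$ with $g=x^\star d/(p+d)$, and $v(c_j)=jg$. So a reset at $c_j$ has gap $(j+1)g>0$.

If $\beta x^\star\ell\le1/2$, the expert advances with probability at most $1/2$ at each state before the root. It then reaches the root with probability at most $N2^{-\ell}\le1/100$. Until it does, its law depends only on $\beta x^\star$. Hence \emph{two instances with the same value of $\beta x^\star\le1/(2\ell)$ have demonstration laws within total variation distance $1/100$.}

\paragraph{Regret.}
Let $n_j$ count the online pulls of arm $j$. Put $n=\sum_jn_j$ and $\bar n=T/(p+d)\ge10SA$. Consider the potential equal to $-d$ at the winning and losing states, and to the distance from $c_0$ elsewhere. Its expected increment is $1-(p+d)\mathbf 1\{\text{pull}\}$, or less at a reset. Its span is less than $p+d$. So from any state,
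\begin{equation}\label{eq:pulls}
\E n\le\bar n+1,\qquad\text{and}\qquad\E n\ge\bar n-1\ \text{ if the learner never resets.}
\end{equation}
Next consider the potential equal to $d/2$ at the winning state, $-d/2$ at the losing state, and $0$ elsewhere. It shows that the expected total reward is at most $T/2+d\sum_jx_j\E n_j+d/2$. Therefore
\begin{equation}\label{eq:lockregret}
\text{regret}\ \ge\ d\Big(x^\star\bar n-\sum_jx_j\E n_j\Big)-\frac d2\ \ge\ d\sum_j(x^\star-x_j)\E n_j-d.
\end{equation}

\paragraph{Change of measure.}
Let $\Pr_0$ and $\Pr_j$ be laws of the whole experiment under the same algorithm. Suppose that their demonstration laws are within total variation distance $1/100$, and that their online MDPs differ only in $x_j$, by at most $2x$. We claim that
\begin{equation}\label{eq:needle}
\E_0n_j\le\min\Big\{\frac{\bar n}{400},\ \frac1{1000x^2}\Big\}\quad\Longrightarrow\quad\E_jn_j\le\frac{\bar n}3.
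\end{equation}
One pull of arm $j$ contributes relative entropy at most $22x^2$. By the chain rule and Pinsker's inequality, the two laws are within total variation distance $0.01+\sqrt{0.011}<0.115$. Markov's inequality under $\Pr_0$ then gives $\Pr_j(n_j\ge\bar n/8)\le0.135$. Apply \eqref{eq:pulls} from the time at which this threshold is reached. We get $\E_jn_j\le\lceil\bar n/8\rceil+0.135(\bar n+1)\le\bar n/3$.

\begin{proof}[Proof of Theorem \ref{thm:frontier}]
Put $R'=R_\phi(\beta')$ and
\[
x=\min\bigg\{\frac14,\ \frac1{2\beta\ell},\ \max\Big\{\frac1{64}\sqrt{\frac{kA}{\bar n}},\ \frac{kAd}{2000(R'+d)}\Big\}\bigg\}.
\]
The reference instance $\Pr_0$ has deliberateness $\beta'$, bias $x_1=x\beta/\beta'\le x/2$, and all other biases $-x$. For $j\ge2$, the instance $\Pr_j$ raises $x_j$ to $x$ and has deliberateness $\beta$. In all these instances, deliberateness times largest bias equals $\beta x$.

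By \eqref{eq:pulls} and \eqref{eq:lockregret}, $\sum_{j\ge2}\E_0n_j\le\min\{2\bar n,(R'+d)/(dx)\}$. So some $j\ge2$ has
\[
\E_0n_j\le\frac2{kA}\min\Big\{2\bar n,\ \frac{R'+d}{dx}\Big\}.
\]
By the choice of $x$ and $kA\ge1600$, the hypothesis of \eqref{eq:needle} holds. The first inequality in \eqref{eq:lockregret} now bounds the regret under $\Pr_j$ from below by
\[
d\Big(x\bar n-\frac x2\E_jn-\frac x2\E_jn_j\Big)-\frac d2\ \ge\ \frac{dx\bar n}3-d\ \ge\ \frac{xT}6-d.
\]
Substituting $x$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ps}]
Put $x=\frac1{64}\sqrt{kA/\bar n}\le1/4$ and $x^\star=\min\{x,1/(2\beta\ell)\}$. Instance $j$ has $x_j=x^\star$ and all other biases $-x$. The prior is uniform over $j$. Resets have positive gap in every instance, so \ipsrl{} never resets.

Let $\Pr_0$ draw the demonstration from instance $1$ and the online transitions with all biases $-x$. All these laws have the same support, so the algorithm is well defined under $\Pr_0$. At least half of the arms have $\E_0n_j\le4\bar n/(kA)$, and these satisfy the hypothesis of \eqref{eq:needle}. For each of them, \eqref{eq:pulls} and \eqref{eq:lockregret} bound the regret in instance $j$ from below by
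\[
dx\Big(\bar n-1-\frac{\bar n}3\Big)-d\ \ge\ \frac{xT}4-d.
\]
The regret in every other instance is at least $-d$. So the Bayesian regret is at least $xT/8-d$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

Theorem~\ref{thm:frontier} gives $R_\phi(\beta)\ge c\min\{T/(\beta\log(2N)),\sqrt{DSAT}\}-D$. This settles the case $\beta<1$. Moreover,
\[
\MM(1/\beta,\tau)\le\min\{T/\beta,\sqrt{DSAT}\}+\MM(0,\tau).
\]
It therefore suffices to prove $R_\phi(\beta)\ge c\,\MM(0,\tau)-CDS$ for $\beta\ge1$. Set
\[
\alpha=\min\Big\{\frac1d,\frac k{8N}\Big\},\qquad J=\min\Big\{\frac\tau D,\frac1{\alpha d}\Big\}\ge1,\qquad u=\Big\lfloor\frac{\alpha T}{100k}\Big\rfloor.
\]
Then $\alpha d\asymp\min\{1,DS/N\}$ and $\alpha dJ\asymp\min\{1,\tau S/N\}$. If $u$ is below any fixed constant, then $\MM(0,\tau)\le C\alpha dT\le C'DS$ and there is nothing to prove. So assume that $u$ is large, and put
\[
n^\star=\lceil uJ/4\rceil,\qquad x=\min\Big\{\frac14,\sqrt{\frac{A-1}{200n^\star}}\Big\}.
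\]

\paragraph{Construction.}
There are a hub, a toll state and the tree. Leaf $i$ has its own winning and losing states, and these three states form \emph{cell} $i$. The hub and the leaves have reward $1/2$. The winning states have reward $1$, and all other states have reward $0$. Expert and learner start at the hub. Each cell has a secret action $a_i^\star$, drawn independently and uniformly from $\{1,\dots,A-1\}$. The transitions are as follows.
\begin{itemize}
\item At the hub or a leaf, action $A$ is an \emph{escape} and leads to the toll state.
\item The toll state is left with probability $1/d$. The destination is the hub under action $A$ and the root otherwise.
\item At the hub, any other action causes a \emph{dispatch} to a uniformly random leaf with probability $\alpha$. Otherwise the state is unchanged.
\item At leaf $i$, an action $a<A$ is a \emph{pull}. It leads to the winning state with probability $1/2$ if $a=a_i^\star$, and with probability $1/2-x$ if not. Otherwise it leads to the losing state.
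\item A winning or losing state is left with probability $1/d$. An independent \emph{exit coin} then sends the process to the hub with probability $1/J$, and otherwise back to the cell's leaf.
\end{itemize}
The toll state can be reached from anywhere in $2d$ expected steps. From it, one can reach the hub, reach any tree node, or complete any pull in another $2d$. So the diameter is at most $16d$.

The Bellman equation holds with $\rho=1/2$ and the following $v$. It is $0$ at the hub and leaves, $d/2$ at winning states, $-d/2$ at losing states and the toll state, and $-j/2$ at tree nodes of height $j$. Thus an escape has gap $d/2$ and a wrong pull has gap $xd$.

At each step the expert escapes with probability at most $e^{-d/2}$. From any state, its next arrival at the hub or a leaf takes at most $2d$ expected steps. From a leaf, that arrival is at the hub with probability at least $1/(2J)$. Its hitting radius is therefore at most $6dJ\le\tau$, and the instance lies in $\cB(\beta,\tau)$.

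All probabilities below include the draw of the secrets. Let $E$ be the number of online escapes and $Q$ the number of wrong online pulls. The average regret is at least $\frac d2\E E+xd\,\E Q-D$. We will show that
\begin{equation}\label{eq:alt}
\E E\ge0.04\,uk\qquad\text{or}\qquad\E Q\ge0.4\,kn^\star.
\end{equation}
Assume that the first alternative fails.

\paragraph{Most cells are pulled $n^\star$ times.}
Continue the process after time $T$ without escapes, and let $T^\star$ be the time of dispatch number $2uk+1$. The non-escape steps at the hub up to that time number $(2uk+1)/\alpha$ on average. Every other step belongs to an excursion that begins with a dispatch or an escape and ends at the hub or at the next escape. Given its past, such an excursion has expected length at most $2d+J(d+1)\le4/\alpha$. Hence
\[
\E T^\star\le\frac5\alpha(2uk+1+\E E)\le\frac{15uk}\alpha\le0.15\,T,
\]
and $\Pr(T^\star>T)\le0.15$.

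Fix a cell $i$. Since $u$ is large, binomial tail bounds show that each of the following events has probability at least $0.99$:
\begin{itemize}
\item at least $u$ of the first $2uk$ dispatches go to cell $i$;
\item at most $u/2$ of the first $n^\star$ exit coins of cell $i$ lead to the hub.
\end{itemize}
Let $n_i$ and $E_i$ count the pulls and escapes at leaf $i$ before time $T$. Suppose that both events hold, $T^\star\le T$, and $n_i<n^\star$. Then at least $u$ visits to the cell have ended, at most $u/2$ of them by an exit coin. So $E_i\ge u/2$. This shows $\Pr(n_i<n^\star)\le0.17+2\E E_i/u$. Summing over cells,
\begin{equation}\label{eq:many}
\sum_i\E\min\{n_i,n^\star\}\ge0.75\,kn^\star.
\end{equation}

\paragraph{Few early pulls are right.}
The demonstration contains at most $\alpha N\le k/8$ dispatches on average. It contains an escape with probability at most $1/100$. So it visits at most $0.135k$ cells on average.

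Condition on a demonstration that avoids cell $i$, and on the other secrets. The function $q$ outside cell $i$ does not depend on $a_i^\star$, so $a_i^\star$ is still uniform. Stop the online process at time $T$ or after pull number $n^\star$ of this cell, whichever comes first. Let $m_a$ count the pulls of action $a$ in the cell. Let $\E_a$ refer to the law with $a_i^\star=a$, and $\E_0$ to the law in which every pull of the cell wins with probability $1/2-x$.

The relative entropy between these laws is at most $4x^2\E_0m_a$. Since $\sum_am_a\le n^\star$, Pinsker's and Jensen's inequalities give
\[
\frac1{A-1}\sum_a\E_am_a\le n^\star\Big(\frac1{A-1}+\sqrt{\frac{2x^2n^\star}{A-1}}\Big)\le n^\star\Big(\frac19+\frac1{10}\Big).
\]
Add $n^\star$ for each cell visited by the demonstration. Among the first $n^\star$ pulls of all cells, at most $0.35kn^\star$ are then right on average. Together with \eqref{eq:many}, this proves \eqref{eq:alt}.

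\paragraph{Conclusion.}
By \eqref{eq:alt} and the choices of $x$ and $u$,
\[
R_\phi(\beta)+D\ \ge\ c\min\{duk,\ dk\sqrt{AuJ}\}\ \ge\ c'\min\Big\{\alpha dT,\ \sqrt{dkAT\cdot\alpha dJ}\Big\}\ \ge\ c''\,\MM(0,\tau).
\]
This completes the proof. \qed

\end{document}
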